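\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ro}{\rho_{\mathrm{out}}}
\newcommand{\e}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathbb{E}}

\title{\bf Density-based Clustering of H\"older Densities\\ at the Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-level density-based clustering asks for the first level at which the level
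sets of a density split, and for the two clusters born there. We study both problems
under the conditions of Hang, Cai and Yang (2019): H\"older continuity, thick level
sets, a separation exponent, a flatness exponent and smooth cluster boundaries. For
$d\ge3$ we determine both minimax rates up to constant factors, for all values of
the five exponents. For $d=2$ we do the same except in one regime, where a
logarithmic gap remains. Our rates are polynomially faster than those proved for the
best-scored clustering forest. On an explicit range of exponents they also remove
the logarithmic factor from the best rates known for histogram, kernel and
DBSCAN-type methods, and outside this range no method can remove it. The algorithm
scores connected unions of cells and then fits a dyadic tree. The lower bounds hide
a bridge between the clusters along an unpredictable path.
\end{abstract}

\section{Introduction}

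A clustering method can only be called accurate once its target has been defined.
In the approach of \citet{Har75}, the data $D=(x_1,\dots,x_n)$ are drawn
independently from a density $f$, and the clusters are the connected components of
$\{f\ge\rho\}$. To avoid an arbitrary choice of $\rho$, \citet{Ste11} proposed to
estimate the first level $\rho^*$ at which this set falls apart, together with the
resulting clusters $A_1^*$ and $A_2^*$.

Convergence rates for this problem come from two kinds of assumptions. The first is
analytic. For $\alpha$-H\"older densities, \citet{SS12} estimate $\rho^*$ at the
rate $(\log n/n)^{\alpha/(2\alpha+d)}$ and deduce rates for the clusters, and
\citet{WLR19} obtain this rate for the whole cluster tree; see also \citet{CDKL14}.
The second kind is geometric. \citet{Ste15} and \citet{SST23} need no continuity,
and their rates depend on the thickness $\gamma$ of the level sets and on the
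exponent $\kappa$ with which the clusters move apart. \citet{HCY19} impose both
kinds of assumptions and prove rates for a clustering algorithm built on a
best-scored random forest.

All these rates rest on controlling a density estimator uniformly in space, which
costs a power of $\log n$. However, $\rho^*$ is a single number, and the error of
the clusters is a volume. It is therefore not clear that uniform control is needed.
Nor is it clear whether the two kinds of assumptions give more together than
separately. We are not aware of published lower bounds for the combined model.

In this paper we answer these questions. Our contributions are the following.
\emph{(i)} We construct an algorithm with faster rates. If
$\gamma\kappa\le\alpha<\kappa$, it estimates $\rho^*$ at the rate
$n^{-\alpha/(2\alpha+d)}$, faster than the sup-norm rate for the density, and this
is possible even when $\alpha$ is unknown. It recovers the clusters without a
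logarithmic factor on a larger range of exponents, which includes those of a
non-degenerate saddle.
\emph{(ii)} We prove lower bounds for both problems. They hold for all estimators
and match the upper bounds up to constants, except in one planar regime.

Section~\ref{sec:pre} fixes the model and the two estimators we use.
Section~\ref{sec:alg} describes the clustering algorithm. Section~\ref{sec:main}
states the rates and compares them with earlier work. The proofs are in
Section~\ref{sec:proofs}, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Density Level Sets and Clusters}

Let $d\ge2$, let $\X=[-1,1]^d$ with Lebesgue measure $\mu$, and let $\Prob$ have a
continuous density $f$ on $\X$, which may vanish on part of $\X$. We use the maximum
norm $\|\cdot\|$; another norm would only change constants. Balls
$B(x,r)=\{y\in\X:\|x-y\|\le r\}$ have their centers in $\X$, so that
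$\mu(B(x,r))\ge r^d$ for $r\le2$. Topological notions are relative to $\X$, and
\[
A^{+\delta}=\{x\in\X:\dist(x,A)\le\delta\},\qquad
A^{-\delta}=\X\setminus(\X\setminus A)^{+\delta}.
\]
Since $\X$ is convex, $A^{+\delta}$ is connected whenever $A$ is.

Following \citet{Ste15}, the level set $M_\rho$ is the support of
$\mu(\,\cdot\cap\{f\ge\rho\})$. It is closed, it equals $\X$ for $\rho\le0$, and
\[
\{f>\rho\}\subset M_\rho\subset\{f\ge\rho\}.
\]
We let one number $\Lambda\ge2$ bound all constants of the model. Every condition
below becomes weaker as $\Lambda$ grows.

\begin{assumption}\label{ass:main}
Let $\alpha,\gamma\in(0,1]$. There is a $\rho^*\ge0$ such that the following hold
with $\rho^{**}=\rho^*+1/\Lambda$.
\begin{itemize}
\item[(H)] $f\le\Lambda$, and $|f(x)-f(y)|\le\Lambda\|x-y\|^\alpha$ for $x,y\in\X$.
\item[(C)] $M_\rho$ is connected for $\rho<\rho^*$ and has two connected components
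for $\rho^*<\rho\le\rho^{**}$. For $\rho\le\rho^{**}$, every component of $M_\rho$
meets $M_{\rho^{**}}$.
\item[(T)] $\sup_{x\in M_\rho}\dist(x,M_\rho^{-\delta})\le\Lambda\delta^\gamma$ for
$\rho\le\rho^{**}$ and $0<\delta\le1/\Lambda$.
\end{itemize}
\end{assumption}

For $\rho^*<\rho\le\rho^{**}$ we number the components $A^1_\rho,A^2_\rho$ so that
each decreases in $\rho$. We call $\rho^*$ the \emph{optimal level} and
$A_i^*=\bigcup_{\rho^*<\rho\le\rho^{**}}A^i_\rho$ the \emph{true clusters}. They
partition $G:=\{f>\rho^*\}$. The error of two estimated clusters is
\[
\Delta(B_1,B_2)=\min\sum_{i=1}^2\mu(B_i\triangle A_i^*),
\]
where the minimum is over the two ways of numbering them.

Constants, including those implicit in $\lesssim$ and $\asymp$, and the meaning of
``large $n$'', depend only on $d$, $\Lambda$ and the exponents.

\subsection{Best-scored Animals and Trees}

For a dyadic number $h=2^{1-j}$, $j\ge0$, let $\mathcal D_h$ be the closed cubes of
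side $h$ in the regular grid on $\X$. For a union $S$ of such cubes put
\[
f_S=\frac{\Prob(S)}{\mu(S)},\qquad \hat f_S=\frac{\#\{i:x_i\in S\}}{n\mu(S)}.
\]
An \emph{animal} is a connected union of cubes of $\mathcal D_h$, and
$\mathcal S_{h,k}$ is the set of animals with $k$ cubes. An animal can be traversed
by a walk of $2k-2$ steps between touching cubes, so
\begin{equation}\label{eq:animals}
|\mathcal S_{h,k}|\le(2/h)^d\,9^{dk}.
\end{equation}
Given $\sigma\ge0$, we assign to each point the best score $\hat f_S$ of an animal
within distance $\sigma$. The level sets of this function are
\begin{equation}\label{eq:L}
L_\rho=\bigcup\{S^{+\sigma}:S\in\mathcal S_{h,k},\ \hat f_S\ge\rho\}.
\end{equation}
For $k\asymp\log n$, the unknown location of an animal costs no more in a union
bound than its unknown shape, and both are paid for by averaging over $k$ cubes.
This is how the logarithm will disappear.

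A \emph{dyadic tree} arises from $\X$ by repeatedly splitting a leaf into $2^d$
equal cubes. Let $\mathcal G_{h,N}$ consist of all unions of leaves of trees with at
most $N$ splits and with no leaf of side less than $h$. Listing the nodes in
depth-first order, each marked as split, included or excluded, shows that
\begin{equation}\label{eq:trees}
|\mathcal G_{h,N}|\le3^{2^dN+1}.
\end{equation}
The \emph{best-scored tree estimate} at the threshold $\lambda$ is
\begin{equation}\label{eq:G}
\hat G\in\operatorname*{argmin}_{W\in\mathcal G_{h,N}}\mu(W\triangle V),
\qquad V=\bigcup\{Q\in\mathcal D_h:\hat f_Q\ge\lambda\}.
\end{equation}

\section{A Generic Clustering Algorithm}\label{sec:alg}

The first two steps below are a variant of the scan of \citet{Ste15}. They find the
level and tell the two clusters apart. The third step redraws the clusters at a
resolution of its own.

\begin{algo}\label{alg}
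The input consists of $\e,\tau>0$, a decreasing family $(L_\rho)_{\rho\ge0}$ of
closed sets, and tree parameters $\eta,\bar h,N$.
\begin{enumerate}[1.]
\item Let $\hat\rho$ be the least $\rho\in\{0,\e,2\e,\dots\}$ for which at least two
components of $L_\rho^{+\tau}$ meet $L_{\rho+2\e}$. Put $\ro=\hat\rho+3\e$.
\item Let $U_1,U_2$ be the components of $L_{\ro}^{+\tau}$ that meet $L_{\ro+2\e}$.
\item Compute $\hat G\in\mathcal G_{\bar h,N}$ from \eqref{eq:G} with
$\lambda=\ro+2\eta$. Return $\ro$ and $B_i=U_i\cap\hat G$, $i=1,2$.
\end{enumerate}
The algorithm fails if $\hat\rho$ does not exist or if Step 2 does not find exactly
two components.
\end{algo}

\begin{theorem}\label{thm:generic}
Assume \textup{(C)}. Let $\e\le1/(18\Lambda)$, and suppose that
\begin{gather}
M_{\rho+\e}\subset L_\rho\subset M_{\rho-\e}^{+\tau}
\qquad\text{for }0\le\rho\le\rho^*+8\e,\label{eq:control}\\
\dist(A^1_{\rho^*+\e},A^2_{\rho^*+\e})>4\tau.\label{eq:gap}
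\end{gather}
Then Algorithm~\ref{alg} does not fail, $2\e\le\ro-\rho^*\le6\e$, and the disjoint
sets $U_1,U_2$ can be numbered so that $A^i_{\rho^*+7\e}\subset U_i$.
\end{theorem}

The next theorem gives two situations in which animals provide \eqref{eq:control}.
Put $c_0=(4\Lambda^2)^{-1/\alpha}$.

\begin{theorem}\label{thm:control}
Let Assumption~\ref{ass:main} hold, let $\e\le1/(18\Lambda)$, and suppose that
\begin{equation}\label{eq:noise}
knh^d\e^2\ge64d\Lambda\,(k+\log n).
\end{equation}
Suppose also that one of the following holds:
\begin{itemize}
\item[(a)] $k=1$, $h\le1/\Lambda$ and $\sigma=2\Lambda h^\gamma$;
\item[(b)] $kh\le c_0$, $2\Lambda h^\alpha\le\e$ and $\sigma=0$.
\end{itemize}
Then with probability at least $1-n^{-2}$ the sets \eqref{eq:L} satisfy
\eqref{eq:control} with $\tau=\sigma+kh$.
\end{theorem}

\section{Main Results}\label{sec:main}

\subsection{Minimax Rates for Estimating the Optimal Level}

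\begin{definition}
For $\kappa\in(0,\infty)$, let $\mathcal P=\mathcal P_\Lambda(\alpha,\gamma,\kappa)$
be the set of distributions that satisfy Assumption~\ref{ass:main} and
\begin{itemize}
\item[(S)] $\dist(A^1_{\rho^*+t},A^2_{\rho^*+t})\ge t^{1/\kappa}/\Lambda$ for
$0<t\le1/\Lambda$.
\end{itemize}
\end{definition}

Put $s=\max\{\alpha,\gamma\kappa\}$. We distinguish three regimes and define
\begin{equation}\label{eq:rn}
r_n=\begin{cases}
(\log n/n)^{\gamma\kappa/(2\gamma\kappa+d)}&\text{if }\alpha<\gamma\kappa
 \quad\text{(regime I)},\\
n^{-\alpha/(2\alpha+d)}&\text{if }\gamma\kappa\le\alpha<\kappa
 \quad\text{(regime II)},\\
(\log n/n)^{\alpha/(2\alpha+d)}&\text{if }\kappa\le\alpha
 \quad\text{(regime III)}.
\end{cases}
\end{equation}
We run Algorithm~\ref{alg} with the sets \eqref{eq:L} and the parameters
\begin{equation}\label{eq:par1}
\begin{gathered}
\e=C_0r_n,\qquad h\in[r_n^{1/s},2r_n^{1/s})\text{ dyadic},\qquad\tau=\sigma+kh,\\
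(k,\sigma)=(1,2\Lambda h^\gamma),\quad(\lceil\log n\rceil,0),\quad(1,0)
\quad\text{in regimes I, II, III}.
\end{gathered}
\end{equation}

\begin{theorem}[Upper bound for the level]\label{thm:levelup}
There is a constant $C_0$ such that, for large $n$ and all $\Prob\in\mathcal P$,
\[
\Prob^n\bigl(0<\ro-\rho^*\le6C_0r_n\bigr)\ge1-n^{-2}.
\]
\end{theorem}

Let $\underline r_n=(n\log^2n)^{-\alpha/(2\alpha+2)}$ in regime II with $d=2$, and
let $\underline r_n=r_n$ in all other cases. Infima below are over all estimators,
randomized ones included.

\begin{theorem}[Lower bound for the level]\label{thm:levellow}
There are $\Lambda_0,c>0$, depending only on $d$ and the exponents, such that for
$\Lambda\ge\Lambda_0$ and large $n$,
\[
\inf_{\tilde\rho}\sup_{\Prob\in\mathcal P}
\Prob^n\bigl(|\tilde\rho-\rho^*|\ge c\,\underline r_n\bigr)\ge1/3.
\]
\end{theorem}

The logarithm does not come back in regime II when the exponents are unknown.

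\begin{corollary}[Adaptation]\label{cor:adapt}
There is an estimator $\tilde\rho$, depending only on $d$ and $\Lambda$, with the
following property. Whenever $\kappa>\alpha$, there is a constant $C$ such that, for
large $n$ and all $\Prob\in\mathcal P_\Lambda(\alpha,\gamma,\kappa)$,
\[
\Prob^n\bigl(|\tilde\rho-\rho^*|\le Cn^{-\alpha/(2\alpha+d)}\bigr)\ge1-1/n.
\]
\end{corollary}

\subsection{Minimax Rates for Estimating the True Clusters}

We add the one-sided form of the flatness condition of \citet{Pol95} and the
boundary condition of \citet{Ste15}.

\begin{definition}
For $\vt>0$ and $\alpha_0\in(0,1]$, let $\mathcal Q$ be the set of all
$\Prob\in\mathcal P$ with
\begin{itemize}
\item[(F)] $\mu(\{0<f-\rho^*<t\})\le\Lambda t^\vt$ for $t>0$;
\item[(B)] $\mu((A^i_\rho)^{+\delta}\setminus(A^i_\rho)^{-\delta})
\le\Lambda\delta^{\alpha_0}$ for $i=1,2$, $\rho^*<\rho\le\rho^{**}$ and
$0<\delta\le1/\Lambda$.
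\end{itemize}
\end{definition}

We assume $\alpha\vt\le1$, since $\mathcal Q$ is empty otherwise
(Lemma~\ref{lem:basic}). Note that (F) allows $f=\rho^*$ on a set of positive
measure. Put
\[
b=\max\{\alpha,\alpha_0/\vt\},\qquad\beta=\vt b\in(0,1],\qquad
e_n=r_n+n^{-b/(2b+d)},
\]
and choose the tree parameters as
\begin{equation}\label{eq:par2}
\eta=C_1e_n,\qquad\bar h\in[e_n^{1/b},2e_n^{1/b})\text{ dyadic},\qquad
N=\lceil C_2\bar h^{\beta-d}\rceil.
\end{equation}

\begin{theorem}[Upper bound for the clusters]\label{thm:setup}
There are constants $C_0,C_1,C_2,C$ such that, for large $n$ and all
$\Prob\in\mathcal Q$, Algorithm~\ref{alg} with \eqref{eq:par1} and \eqref{eq:par2}
satisfies
\[
\Prob^n\Bigl(\Delta(B_1,B_2)\le C\bigl(r_n+n^{-b/(2b+d)}\bigr)^\vt\Bigr)\ge1-2n^{-2}.
\]
\end{theorem}

\begin{theorem}[Lower bound for the clusters]\label{thm:setlow}
There are $\Lambda_0,c>0$, depending only on $d$ and the exponents, such that for
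$\Lambda\ge\Lambda_0$ and large $n$,
\[
\inf_{\tilde B_1,\tilde B_2}\sup_{\Prob\in\mathcal Q}
\Prob^n\Bigl(\Delta(\tilde B_1,\tilde B_2)\ge
c\bigl(\underline r_n+n^{-b/(2b+d)}\bigr)^\vt\Bigr)\ge1/3.
\]
\end{theorem}

To make the rate explicit, let $\varrho=\min\{\alpha_0,\vt\gamma\kappa\}$ and
$a=\min\{s,b\}=\max\{\alpha,\varrho/\vt\}$. Then
\begin{equation}\label{eq:Rn}
e_n^\vt\asymp\begin{cases}
n^{-\vt a/(2a+d)}&\text{if }\gamma\kappa>\max\{\alpha,\alpha_0/\vt\}
\text{ or }\gamma\kappa\le\alpha<\kappa,\\
(\log n/n)^{\vt a/(2a+d)}&\text{otherwise}.
\end{cases}
\end{equation}
The two theorems show that \eqref{eq:Rn} is the minimax rate for the clusters,
except possibly when $d=2$ and $\gamma\kappa\le\alpha<\min\{\kappa,\alpha_0/\vt\}$.

\subsection{Comments and Discussions}

We first compare with the best-scored clustering forest. After inserting their
numerical constants, the exponents of $1/n$ in Corollaries 4.3 and 4.5 of
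\citet{HCY19} are less than $\alpha/(2\alpha+157d)$ for the level and less than
$\vt\alpha/(2\alpha+157d)$ for the clusters. Ours are at least $\alpha/(2\alpha+d)$
and $\vt\alpha/(2\alpha+d)$, and one run of the algorithm attains both. Our method
is not a random forest, but the lower bounds apply to forests too.

Next we compare with the fastest published rates known to us. Up to powers of
$\log\log n$, the rates of \citet{Ste15} and \citet{SST23} for the level and the
clusters are
\[
(\log n/n)^{\gamma\kappa/(2\gamma\kappa+d)}\qquad\text{and}\qquad
(\log n/n)^{\vt\varrho/(2\varrho+\vt d)}.
\]
The H\"older theory of \citet{SS12} and \citet{WLR19} gives
$(\log n/n)^{\alpha/(2\alpha+d)}$ for the level, and under (F) its $\vt$-th power
for the clusters. The better of the two is thus $(\log n/n)^{s/(2s+d)}$ for the
level and $(\log n/n)^{\vt a/(2a+d)}$ for the clusters. In regimes I and III,
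Theorem~\ref{thm:levelup} only recovers the known rate. It is strictly faster in
regime II, and Theorem~\ref{thm:setup} is strictly faster throughout the first case
of \eqref{eq:Rn}. In every other case the lower bounds exclude an improvement.

For example, a smooth density with a non-degenerate saddle in $d\ge3$ typically has
$\alpha=\gamma=\alpha_0=\vt=1$ and $\kappa=2$. For these exponents the cluster rate
improves from $(\log n/n)^{1/(d+2)}$ to $n^{-1/(d+2)}$, which is optimal. Regime II
does not contradict the lower bound of \citet{WLR19}, which imposes no separation
beyond what H\"older continuity implies.

The upper bounds do not use (T) when $s=\alpha$, and do not use (B) when $b=\alpha$.
As in \citet{HCY19}, the tuning in \eqref{eq:par1} and \eqref{eq:par2} uses the
exponents. It also uses $\Lambda$. Since the classes increase with $\Lambda$, one
may replace $\Lambda$ by a slowly growing sequence, at the price of a factor that
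diverges as slowly as one likes. The $\log\log n$ factors in earlier work have this
purpose, so we do not count their absence as a gain. For fixed $d$, both
\eqref{eq:L} and \eqref{eq:G} can be computed in polynomial time, by
\eqref{eq:animals} and by dynamic programming over the tree. We make no claim about
practical efficiency.

Finally, several tools are borrowed. Scans over connected sets of nodes are used for
anomaly detection by \citet{ACD11}. Dyadic trees for sets with box-counting
boundaries appear in \citet{SN06} and \citet{WN07}, and thresholding slightly above
a level with flat parts is due to \citet{RV09}. Corollary~\ref{cor:adapt} uses the
method of \citet{Lep90}. The random path in Lemma~\ref{lem:path} is a continuous
version of the construction of \citet{HM98}, which followed \citet{BPP98}, and
\citet{ACHZ08} used such paths for lower bounds in detection.

\section{Proofs}\label{sec:proofs}

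\begin{proof}[Proof of Theorem~\ref{thm:generic}]
For $0\le\rho\le\rho^*+6\e$, \eqref{eq:control} gives
\[
M_{\rho+3\e}\subset L_{\rho+2\e}\subset M_{\rho+\e}^{+\tau}
\subset L_\rho^{+\tau}\subset M_{\rho-\e}^{+2\tau}.
\]
If $\rho+\e<\rho^*$, the middle set is connected, so Step 1 does not stop at $\rho$.
Now let $\rho\ge\rho^*+2\e$. The middle set is then the union of the two connected
sets $(A^i_{\rho+\e})^{+\tau}$, and both meet $M_{\rho+3\e}$. They lie in different
components of the last set, because the compact sets $(A^i_{\rho-\e})^{+2\tau}$ are
disjoint by \eqref{eq:gap}. So exactly two components of $L_\rho^{+\tau}$ meet
$L_{\rho+2\e}$, and they contain $A^1_{\rho+\e}$ and $A^2_{\rho+\e}$ respectively.
It follows that $\rho^*-\e\le\hat\rho\le\rho^*+3\e$. Taking $\rho=\ro$ completes the
proof.
\end{proof}

For Theorem~\ref{thm:control} we need two elementary lemmas.

\begin{lemma}\label{lem:basic}
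Assume \textup{(H)} and \textup{(C)}.
\begin{enumerate}[(i)]
\item For $\rho\le\rho^*+1/(2\Lambda)$, each component of $M_\rho$ contains a ball
of radius $c_0$.
\item $\dist(A^1_{\rho^*+t},A^2_{\rho^*+t})\ge(t/\Lambda)^{1/\alpha}$ for
$0<t\le1/\Lambda$.
\item If \textup{(F)} holds, then $\alpha\vt\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each component contains a point $z\in M_{\rho^{**}}$, and
$f\ge\rho^*+3/(4\Lambda)$ on $B(z,c_0)$. This gives (i). Every segment from $A_1^*$
to $A_2^*$ contains a point with $f\le\rho^*$, since otherwise it would lie in some
$M_\rho$ with $\rho>\rho^*$. With (H) this gives (ii). By (i), the two components of
$M_{\rho^*+1/(2\Lambda)}$ contain translates of one small cube. Join corresponding
points by parallel segments. For small $t$, each segment has length at least
$(t/\Lambda)^{1/\alpha}$ inside $\{0<f-\rho^*<t\}$. By Fubini's theorem this set has
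measure $\gtrsim t^{1/\alpha}$, which gives (iii).
\end{proof}

\begin{lemma}\label{lem:bern}
Let $f\le\Lambda$, let $Q_1,\dots,Q_m\in\mathcal D_h$ be distinct, and let
$0<t\le1$. Then
\[
\Prob^n\Bigl(\sum_{j=1}^m|\hat f_{Q_j}-f_{Q_j}|\ge mt\Bigr)
\le2^m\exp\Bigl(-\frac{mnh^dt^2}{4\Lambda}\Bigr).
\]
\end{lemma}

\begin{proof}
For each choice of signs, $Z=\sum_j\pm\mathbf 1_{Q_j}$ satisfies $|Z|\le1$ almost
surely and $\E Z^2\le\Lambda mh^d$. By Bernstein's inequality,
$\sum_i(Z(x_i)-\E Z)\ge mnh^dt$ has probability at most
$\exp(-mnh^dt^2/(2\Lambda+4t/3))$. Now sum over the signs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:control}]
Condition \eqref{eq:noise} implies $h^{-d}\le n$. By \eqref{eq:animals} and
Lemma~\ref{lem:bern}, we have $|\hat f_S-f_S|\le\e/2$ for all $S\in\mathcal S_{h,k}$,
except with probability at most
\[
2^dn\,9^{dk}\,2^ke^{-4d(k+\log n)}\le n^{-2}.
\]
We work on this event. If $\hat f_S\ge\rho$, then $f_S>\rho-\e$, so $S$ meets
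$M_{\rho-\e}$. As $S$ has diameter at most $kh$, the second inclusion in
\eqref{eq:control} follows.

For the first inclusion let $x\in M_{\rho+\e}$, and note that
$\rho+\e\le\rho^*+1/(2\Lambda)$. In case (a), (T) gives a point
$y\in M_{\rho+\e}^{-h}$ with $\|x-y\|\le\sigma$. A cube $Q\in\mathcal D_h$
containing $y$ lies in $M_{\rho+\e}$, so $\hat f_Q\ge\rho$ and $x\in L_\rho$.

In case (b), let $A$ be the component of $M_{\rho+\e}$ containing $x$. The cubes
that meet $A$ have a connected union, and by Lemma~\ref{lem:basic}(i) there are at
least $(c_0/h)^d\ge k$ of them. Hence $k$ of them form an animal $S\ni x$. On $S$ we
have $f\ge\rho+\e-\Lambda h^\alpha\ge\rho+\e/2$. Thus $\hat f_S\ge\rho$ and
$x\in L_\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:levelup}]
In all regimes $knh^dr_n^2\ge\max\{k,\log n\}$, so \eqref{eq:noise} holds if $C_0$
is large. For large $C_0$ and $n$, case (a) of Theorem~\ref{thm:control} applies in
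regime I and case (b) in regimes II and III. By Theorem~\ref{thm:generic}, it
remains to check \eqref{eq:gap}.

In regime I we have $\tau\le6\Lambda r_n^{1/\kappa}$, so \eqref{eq:gap} follows from
(S) if $C_0>(24\Lambda^2)^\kappa$. In regime II we have
$\tau\le2\lceil\log n\rceil r_n^{1/\alpha}=o(r_n^{1/\kappa})$, because
$\kappa>\alpha$, and (S) applies again. In regime III we have
$\tau<2r_n^{1/\alpha}$, and Lemma~\ref{lem:basic}(ii) applies if $C_0\ge8\Lambda$.
\end{proof}

We turn to Theorem~\ref{thm:levellow}. Its proof needs a random path that seldom
comes close to any prescribed one.

\begin{lemma}\label{lem:path}
For every integer $\ell\ge4$ there is a random $1$-Lipschitz function
$\omega:[0,\ell]\to\mathbb R^{d-1}$ with $\omega(0)=0$ and the following property.
For all $y_0,\dots,y_\ell\in\mathbb R^{d-1}$, the count
$\mathcal N=\#\{i:\|\omega(i)-y_i\|\le10\}$ satisfies $\E e^{\theta\mathcal N}\le2$,
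provided that $0\le\theta\le\theta_d$ if $d\ge3$, or
$0\le\theta\le\theta_2/\log^2\ell$ if $d=2$. Here $\theta_d>0$ depends only on $d$.
\end{lemma}

\begin{proof}
Let $J=\lfloor\log_2\ell\rfloor$. For $0\le j<J$ put $a_j=1/(2(j+1)^2)$ if $d\ge3$
and $a_j=1/J$ if $d=2$, so that $\sum_ja_j\le1$. With $\xi_{j,l}$ independent and
uniform on $[-1,1]^{d-1}$, define
\[
\omega(t)=\int_0^t\sum_{j<J}a_j\,\xi_{j,\lfloor y/2^j\rfloor}\,dy.
\]
Let $0\le i\le i+m\le\ell$ be integers with $2^{j+1}\le m<2^{j+2}$ for some $j\ge0$.
Then $j<J$, and $[i,i+m]$ contains an interval $[l2^j,(l+1)2^j]$. The variable
$\xi_{j,l}$ does not affect $\omega$ on $[0,i]$, and it contributes
$a_j2^j\xi_{j,l}$ to $\omega(i+m)$. Conditioning on all other variables gives
\[
\Pr\bigl(\|\omega(i+m)-y_{i+m}\|\le10\bigm|\omega|_{[0,i]}\bigr)
\le q_m:=\bigl(10/(a_j2^j)\bigr)^{d-1}.
\]
Put $q_0=q_1=1$. Then
$\Sigma:=\sum_{m\le\ell}q_m\le2+\sum_{j<J}2^{j+1}(10/(a_j2^j))^{d-1}$. This is
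bounded in terms of $d$ if $d\ge3$, and is at most $2+20J^2$ if $d=2$. Successive
conditioning shows that $\E\binom{\mathcal N}{r}\le\Sigma^r$. Therefore
$\E e^{\theta\mathcal N}=\sum_r(e^\theta-1)^r\E\binom{\mathcal N}{r}\le2$ whenever
$e^\theta-1\le1/(2\Sigma)$.
\end{proof}

Both lower bounds use densities of the form
\[
f_u=(1+u)/Z_u,\qquad Z_u=\int_\X(1+u)\,d\mu,\qquad0\le u\le2.
\]
Since $2^d\le Z_u\le3\cdot2^d$, it suffices to check the conditions of the model for
$u$, with constants that are uniform over the construction. These constants
determine $\Lambda_0$. If $g,g'\ge0$ have integrals $m,m'$, and $Z=Z_u$, then
\begin{equation}\label{eq:chi}
\int\frac{f_{u+g}f_{u+g'}}{f_u}\,d\mu
=\frac{Z\bigl(Z+m+m'+\int gg'/(1+u)\,d\mu\bigr)}{(Z+m)(Z+m')}
\le1+\int gg'\,d\mu.
\end{equation}

For $p\ge1$, call a closed set $A$ \emph{$p$-thick} if, for all $x\in A$ and
$0<\delta\le c$, there is a ball $B(y,\delta)\subset A$ with
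$\|x-y\|\le C\delta^{1/p}$. Here $c$ and $C$ must be uniform over the construction.
Such a set is the closure of its interior. So if $\{f\ge\rho\}$ is $p$-thick, it
equals $M_\rho$. It also satisfies the inequality in (T) for $\gamma\le1/p$ and
large $\Lambda$, as one sees from the balls of radius $2\delta$. By moving $x$
towards $z$ we obtain the following fact:
\begin{equation}\label{eq:ball}
\text{if $x\in B(z,r)$ and $\delta\le r$, then $B(z,r)\supset B(y,\delta)$ for some
$y\in B(x,\delta)$.}
\end{equation}
Consequently the tubes $A^{+r}$ of a $p$-thick set are $p$-thick, uniformly in $r$.
Indeed, one uses \eqref{eq:ball} for $\delta\le r$ and the thickness of $A$ for
$\delta>r$.

\begin{lemma}\label{lem:bridge}
Let $\vt\le1/s$. If $\Lambda$ is large enough, then for large $n$ there are a
distribution $\Prob_0\in\mathcal Q$ and a random distribution
$\Prob_\Gamma\in\mathcal Q$ with the following properties.
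\begin{enumerate}[(i)]
\item The total variation distance between $\Prob_0^n$ and $\E\,\Prob_\Gamma^n$
tends to zero.
\item $\rho^*(\Prob_\Gamma)-\rho^*(\Prob_0)\gtrsim\underline r_n$ for every $\Gamma$.
\item The set $G(\Prob_\Gamma)$ does not depend on $\Gamma$, and
$\mu(G(\Prob_\Gamma)\triangle G(\Prob_0))\gtrsim\underline r_n^{\,\vt}$.
\end{enumerate}
The implicit constants do not depend on $\Lambda$.
\end{lemma}

\begin{proof}
If $\kappa<\alpha$, replacing $\kappa$ by $\alpha$ shrinks the class and changes
neither $s$ nor $\underline r_n$. So we assume $\kappa\ge\alpha$. Then
$\alpha\le s\le\kappa$ and $p:=\kappa/s\in[1,1/\gamma]$. Let $\e=c_1\underline r_n$,
where $c_1\in(0,1]$ will be chosen in Step 4, and put
\[
w=\e^{1/\alpha},\qquad\delta_0=\e^{1/s},\qquad
\ell=\lceil4\e^{1/\kappa}/w\rceil,\qquad\tau=\ell w.
\]
Then $w\le\delta_0\le\delta_0^{1/p}=\e^{1/\kappa}$,
$4\e^{1/\kappa}\le\tau\le5\e^{1/\kappa}$, and $\delta_0\le\e^\vt$.

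\emph{Step 1: the densities.} Write points as $x=(x_1,x')$ with
$x'\in[-1,1]^{d-1}$, and let
\[
v(x)=\begin{cases}(x_1^p-\|x'\|)_+,&x_1\ge0,\\(-\tau-x_1)_+,&x_1<0,\end{cases}
\qquad Y_z=\{x\in\X:x_1\ge0,\ x_1^p-\|x'\|\ge z\}.
\]
Let $K_0$ be the union of the \emph{wall} $\{x_1\le-\tau\}$, the \emph{plate}
$\{0\le x_1\le\e^\vt\}$ and the \emph{cusp} $Y_0$.

We join the plate to the wall by a random bridge. Fix at least $1/(5\tau)$ points of
$[-1/2,1/2]^{d-1}$ with mutual distances at least $5\tau$, and choose one of them,
$\zeta$, uniformly. Draw $\omega$ independently from Lemma~\ref{lem:path}. The curve
\[
\pi(y)=\bigl(-y,\ \zeta+w\,\omega(y/w)\bigr),\qquad0\le y\le\tau,
\]
is $1$-Lipschitz. The bridge $\Gamma$ is the union of the \emph{thread}
$\pi([0,\tau])^{+w}$ and the \emph{beads} $B(\pi(i\delta_j^{1/p}),\delta_j)$. Here
$j\ge0$ runs over the integers with $\delta_j:=2^{-j}\delta_0\ge w$, and $i$ over
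the integers in $[0,\tau\delta_j^{-1/p}]$. For $K=K_0$ and $K=K_0\cup\Gamma$ let
\[
u=\bigl(w-\dist(\cdot,K)\bigr)_+^\alpha+v^s.
\]
We call these functions $u_0$ and $u_\Gamma$, and the distributions with density
$f_u$ are $\Prob_0$ and $\Prob_\Gamma$. Condition (H) holds because $0\le v\le1$,
$v$ is $(p+1)$-Lipschitz and $s\ge\alpha$. Since $v$ vanishes outside $K_0$, we have
$\{u\ge t\}=\X$ for $t\le0$, and
\begin{equation}\label{eq:levels}
\{u\ge t\}=\begin{cases}
K^{+(w-t^{1/\alpha})},&0<t\le\e,\\
\{x_1\le-\tau-z\}\cup Y_z,&t=\e+z^s,\ 0<z\le1/4.
\end{cases}
\end{equation}

\emph{Step 2: thickness.} The half-spaces in \eqref{eq:levels} and the wall are
$p$-thick. Consider $Y_z$ for $0\le z\le1/4$. Let $x\in Y_z$ and
$\delta'=(p+1)\delta\le1/2$. If $x_1+\delta'^{1/p}\le1$, let
$y=(x_1+\delta'^{1/p},x')$. Otherwise let $y=(1,y')$, where $y'$ is obtained by
moving $x'$ towards $0$ by $\min\{\|x'\|,\delta'\}$. In both cases
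$\|x-y\|\le\delta'^{1/p}$ and $v(y)\ge z+\delta'$, so $B(y,\delta)\subset Y_z$. Thus
$Y_z$ is $p$-thick.

For $K$ it remains to treat the plate and the bridge. A point of the plate lies in a
ball of radius $\delta$ inside the plate if $\delta\le\e^\vt/2$. Otherwise
$\delta>\delta_0/2$, and the point is within $\tau+2\delta\lesssim\delta^{1/p}$ of
the wall. A point of $\Gamma$ lies in a ball $B(\pi(y),r)\subset\Gamma$ with
$w\le r\le\delta_0$. If $\delta\le r$, we use \eqref{eq:ball}. If
$r<\delta\le\delta_0$, there is a bead of radius $\delta_j\in[\delta,2\delta)$ whose
center is within $r+\delta_j^{1/p}\lesssim\delta^{1/p}$ of the point. If
$\delta>\delta_0$, the wall is within $\tau+\delta_0\lesssim\delta^{1/p}$. So $K$
and its tubes are $p$-thick, and (T) holds.

\emph{Step 3: the other conditions and the targets.} For $0<t\le\e$, the set
$\{u_\Gamma\ge t\}$ is connected, while $\{u_0\ge t\}$ has two components at
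distance at least $\tau-2w\ge t^{1/\kappa}$. For $t=\e+z^s$, both level sets have
two components at distance at least
$\tau+z^{1/p}=\tau+(t-\e)^{1/\kappa}\ge(t/2)^{1/\kappa}$. Hence (C) and (S) hold,
and the split occurs at $t=0$ for $u_0$ and at $t=\e$ for $u_\Gamma$.

Above the split, each component is a half-space, a set $Y_z$, or the union of a slab
with
\[
Y_0^{+r}=\{x\in\X:x_1\ge-r,\ \|x'\|\le\min\{1,x_1+r\}^p+r\}.
\]
Its boundary lies in a bounded number of graphs with Lipschitz constant at most $p$.
So (B) holds with exponent $1$.

Next, $\mu(\{0<v<z\})\lesssim z$. Hence
$\mu(\{\e<u<\e+t\})\lesssim t^{1/s}\le t^\vt$ for $t\le1$, which is (F) for
$u_\Gamma$. For $t\le\e$, the set $\{0<u_0<t\}$ lies within $t^{1/\alpha}$ of the
boundary of $\{u_0\ge t\}$, so its measure is $\lesssim t^{1/\alpha}\le t^\vt$. Up
to a null set, $\{u_0=\e\}$ lies in the plate, so its measure is $\lesssim\e^\vt$.
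These three bounds give (F) for $u_0$. Thus $\Prob_0,\Prob_\Gamma\in\mathcal Q$.

The difference $u_\Gamma-u_0$ takes values in $[0,\e]$ and vanishes outside
$\Gamma^{+w}\subset\{\|x'-\zeta\|\le2\tau\}$. Hence $Z_{u_\Gamma}-Z_{u_0}=o(\e)$,
and
\[
\rho^*(\Prob_\Gamma)-\rho^*(\Prob_0)=(1+\e)/Z_{u_\Gamma}-1/Z_{u_0}\gtrsim\e.
\]
Moreover $G(\Prob_\Gamma)=\{v>0\}$ covers only a fraction $o(1)$ of the plate, while
$G(\Prob_0)$ contains the plate. This proves (ii) and (iii).

\emph{Step 4: the second moment.} The $w$-tubes of all beads have total measure at
most
\[
\sum_{j\ge0}(1+5\cdot2^{j/p})(4\cdot2^{-j}\delta_0)^d\lesssim\delta_0^d,
\]
because $1/p\le1<d$. Let $\Gamma'$ be an independent copy of $\Gamma$, built from
$\zeta',\omega'$ and $\pi'$. If $\zeta\ne\zeta'$, the $w$-tubes of $\Gamma$ and
$\Gamma'$ are disjoint. Suppose that $\zeta=\zeta'$. The $w$-tube of the first
thread is covered by the balls $B(\pi(iw),3w)$, $0\le i\le\ell$. If such a ball
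meets the $w$-tube of the second thread, then $\|\pi(iw)-\pi'(y)\|\le5w$ for some
$y$. The first coordinate gives $|y-iw|\le5w$, and hence
$\|\omega(i)-\omega'(i)\|\le10$. If $\mathcal N$ counts the indices $i$ with the
last property, we obtain
\[
\mu(\Gamma^{+w}\cap\Gamma'^{+w})\le C\delta_0^d+(6w)^d\mathcal N.
\]
Let $\mathcal L$ be the density of $\E\,\Prob_\Gamma^n$ with respect to $\Prob_0^n$.
Since $\zeta=\zeta'$ has probability at most $5\tau$, \eqref{eq:chi} yields
\begin{equation}\label{eq:second}
\int\mathcal L^2\,d\Prob_0^n
\le\E\exp\bigl(n\e^2\mu(\Gamma^{+w}\cap\Gamma'^{+w})\bigr)
\le1+5\tau\exp\bigl(Cn\e^{2+d/s}\bigr)\,\E e^{\theta\mathcal N},
\end{equation}
where $\theta=6^dn\e^{2+d/\alpha}$.

For large $n$ we have $n\e^{2+d/s}\le c_1^2\log n$, $\ell\le n$, and
$\tau\le n^{-c_2}$ with some $c_2>0$ that does not depend on $c_1$. In regime I,
$\theta$ tends to zero polynomially fast, since $s>\alpha$. In regime II,
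$\theta\le6^dc_1^2$ if $d\ge3$, and $\theta\le6^dc_1^2/\log^2n$ if $d=2$. In these
cases Lemma~\ref{lem:path}, applied conditionally on $\omega'$, gives
$\E e^{\theta\mathcal N}\le2$ for small $c_1$. In regime III we have $s=\alpha$ and
$\ell=4$, so $\theta\mathcal N\le5\cdot6^dc_1^2\log n$. In all cases the right side
of \eqref{eq:second} is at most $1+10n^{-c_2+C'c_1^2}$, with $C'$ independent of
$c_1$. For small $c_1$ this tends to $1$, which proves (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:levellow}]
Apply Lemma~\ref{lem:bridge} with $\vt=1/s$ and $\alpha_0=1$. By (ii), if $c$ is
small, no value lies within $c\,\underline r_n$ of both $\rho^*(\Prob_0)$ and some
$\rho^*(\Prob_\Gamma)$. So an estimator that errs with probability less than $1/3$
throughout $\mathcal P$ yields a test between $\Prob_0^n$ and $\E\,\Prob_\Gamma^n$
whose error probabilities sum to at most $2/3$. For large $n$ this contradicts (i).
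\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
Let $k=\lceil\log n\rceil$ and $\e_h=2^{d+6}d\Lambda(nh^d)^{-1/2}$. There are
$O(\log n)$ dyadic $h$ with $\e_h\le1/(18\Lambda)$, and we consider only these. For
each of them run Step 1 of Algorithm~\ref{alg} with $\e=\e_h$, $\sigma=0$ and
$\tau=kh$. Put $I_h=[\ro-6\e_h,\ro]$, or $I_h=\emptyset$ if the step fails. Let
$\hat h$ be the largest $h$ with $\bigcap_{h'\le h}I_{h'}\ne\emptyset$, and let
$\tilde\rho$ be the least point of that intersection. Put $\tilde\rho=0$ if there is
no such $h$.

Let $h_*\in[n^{-1/(2\alpha+d)},2n^{-1/(2\alpha+d)})$ be dyadic. For large $n$ and
all $h\le h_*$, condition \eqref{eq:noise} and case (b) of
Theorem~\ref{thm:control} hold. So does \eqref{eq:gap}, by (S) and
$kh_*=o(\e_{h_*}^{1/\kappa})$. Hence, with probability at least $1-1/n$, all $I_h$
with $h\le h_*$ contain $\rho^*$. Then $\hat h\ge h_*$, so $\tilde\rho$ and $\rho^*$
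both lie in $I_{h_*}$. This interval has length $\lesssim n^{-\alpha/(2\alpha+d)}$.
\end{proof}

For Theorem~\ref{thm:setup} we show that a level set just above $\rho^*$ is
described by a small tree. In the case $b=\alpha$, this comes from the connectedness
of the clusters. With the parameters \eqref{eq:par2}, let $M=M_{\rho^*+\eta}$, and
let $W_0$ be the union of the cubes of $\mathcal D_{\bar h}$ that meet $M$. Call
such a cube \emph{doubtful} if it contains a point with $f<\rho^*+4\eta$. Note that
$\eta^\vt\asymp\bar h^\beta\asymp e_n^\vt$.

\begin{lemma}\label{lem:tree}
Let $\Prob\in\mathcal Q$ and $C_1\ge2\Lambda$. There is a $C_2\ge1$, depending on
$C_1$ but not on $\Prob$, such that for large $n$ there are at most $N$ doubtful
cubes and $W_0\in\mathcal G_{\bar h,N}$.
\end{lemma}

\begin{proof}
Say that a cube \emph{straddles} a set if it meets the set and its complement. Let
$N_\delta$ be the number of cubes of $\mathcal D_\delta$ that straddle $M$. If we
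split exactly the dyadic cubes of side greater than $\bar h$ that straddle $M$, then
$W_0$ is a union of leaves. So it suffices to show that the doubtful cubes have
measure $\lesssim\bar h^\beta$ and that
$\sum_{\delta>\bar h}N_\delta\lesssim\bar h^{\beta-d}$. In this sum we may assume
$\delta<\min\{1/\Lambda,c_0/2\}$, since the other scales contribute a constant.

\emph{Case $b=\alpha_0/\vt$.} Here $\beta=\alpha_0$. For $\rho^*<\rho\le\rho^{**}$,
a cube of side $\delta$ that straddles $M_\rho$ lies in
$(A^i_\rho)^{+\delta}\setminus(A^i_\rho)^{-\delta}$ for some $i$. So (B) gives
$N_\delta\le2\Lambda\delta^{\beta-d}$, and the sum is geometric. A doubtful cube
straddles $M$, or straddles $M_{\rho^*+4\eta}$, or lies in
$M\setminus M_{\rho^*+4\eta}$. By (B) and (F), these cubes have measure
$\lesssim\bar h^\beta$.

\emph{Case $b=\alpha$.} Here $\beta=\alpha\vt$ and $\Lambda\bar h^\alpha<\eta$. The
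doubtful cubes lie in $\{0<f-\rho^*<5\eta\}$, so (F) bounds their measure.

Let $R\in\mathcal D_\delta$ straddle $M$, where $\delta>\bar h$. Then $R$ contains a
boundary point $x$ of $M$, and $x\in M$ with $f(x)=\rho^*+\eta$. Put
$r=(\delta\bar h)^{1/2}$, $t=\eta(r/\bar h)^\alpha\ge\eta$ and
$E=\{0<f-\rho^*<2t\}$. We claim that
\begin{equation}\label{eq:local}
\mu\bigl(E\cap B(x,2\delta)\bigr)\ge\delta\bar h^{d-1}/3.
\end{equation}
Suppose first that $f(y)=\rho^*+t$ for some $y\in B(x,\delta)$. Since
$\Lambda r^\alpha<t$, the ball $B(y,r)$ lies in $E\cap B(x,2\delta)$. Its measure is
at least $r^d\ge\delta\bar h^{d-1}$. Otherwise $f<\rho^*+t$ on $B(x,\delta)$, by
continuity. The component of $M$ containing $x$ leaves $B(x,\delta)$, by
Lemma~\ref{lem:basic}(i). So it contains points $y_i$ with $\|y_i-x\|=3i\bar h$ for
$0\le i\le\delta/(3\bar h)$. The balls $B(y_i,\bar h)$ are disjoint and lie in
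$E\cap B(x,2\delta)$. This proves \eqref{eq:local}.

As $R$ varies, each point lies in at most $6^d$ of the balls $B(x,2\delta)$. By (F)
and $\beta\le1$,
\[
N_\delta\lesssim\frac{t^\vt}{\delta\bar h^{d-1}}
\lesssim\bar h^{\beta-d}(\delta/\bar h)^{\beta/2-1}
\le\bar h^{\beta-d}(\bar h/\delta)^{1/2}.
\]
The sum over dyadic $\delta>\bar h$ is again geometric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:setup}]
Take $C_0$ from Theorem~\ref{thm:levelup}. Choose $C_1\ge\max\{7C_0,2\Lambda\}$ so
large that $3^{2^d+1}\cdot2\exp(-C_1^2/(64\Lambda))\le e^{-1}$, and then take $C_2$
from Lemma~\ref{lem:tree}. With probability at least $1-n^{-2}$, the conclusions of
Theorem~\ref{thm:generic} hold. In that case
\[
\rho^*+2\eta\le\lambda\le\rho^*+3\eta.
\]

We regard $V$, $W_0$ and the members of $\mathcal G_{\bar h,N}$ as sets of cubes of
$\mathcal D_{\bar h}$, and write $|\cdot|$ for the number of cubes. Consider the
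event that
\begin{equation}\label{eq:uniform}
\sum_{Q\in W\triangle W_0}|\hat f_Q-f_Q|<\frac\eta4\,|W\triangle W_0|
\quad\text{for all }W\in\mathcal G_{\bar h,N}\text{ with }|W\triangle W_0|\ge N.
\end{equation}
It does not involve $\lambda$. Since $n\bar h^d\eta^2\ge C_1^2$, \eqref{eq:trees}
and Lemma~\ref{lem:bern} show that it fails with probability at most $e^{-N}$. This
is at most $n^{-2}$ for large $n$, because $N\ge1/\bar h$. We work on both events.

Let $m=|\hat G\triangle W_0|$. We claim that $m\le4N$, and may assume $m\ge N$. By
\eqref{eq:G} and Lemma~\ref{lem:tree}, $|\hat G\triangle V|\le|W_0\triangle V|$.
Hence at least $m/2$ cubes of $\hat G\triangle W_0$ belong to $W_0\triangle V$. A
cube of $V\setminus W_0$ has $f_Q\le\rho^*+\eta$ and $\hat f_Q\ge\rho^*+2\eta$. A
cube of $W_0\setminus V$ that is not doubtful has $f_Q\ge\rho^*+4\eta$ and
$\hat f_Q<\rho^*+3\eta$. In both cases $|\hat f_Q-f_Q|\ge\eta$, and by
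\eqref{eq:uniform} this happens for at most $m/4$ cubes of $\hat G\triangle W_0$. So
at least $m/4$ cubes are doubtful, which proves the claim.

Next, $W_0\setminus G$ is covered by doubtful cubes, and
$G\setminus W_0\subset\{0<f-\rho^*\le\eta\}$. Therefore
\[
\mu(\hat G\triangle G)\le5N\bar h^d+\Lambda(2\eta)^\vt\lesssim e_n^\vt.
\]
Finally, let $x$ lie outside $\hat G\triangle G$ and outside
$\{0<f-\rho^*\le7\e\}$. If $x\notin G$, then $x$ belongs to none of the sets $B_i$
and $A_i^*$. If $x\in G$, then $x\in\hat G$ and
$x\in A^j_{\rho^*+7\e}\subset U_j\cap A_j^*$ for some $j$. As the $U_i$ are disjoint
and the $A_i^*$ are disjoint, $x$ lies in neither $B_i\triangle A_i^*$. We conclude
that
$\Delta(B_1,B_2)\le2\mu(\hat G\triangle G)+2\Lambda(8\e)^\vt\lesssim e_n^\vt$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:setlow}]
With $\tilde G=\tilde B_1\cup\tilde B_2$ we have
$\Delta(\tilde B_1,\tilde B_2)\ge\mu(\tilde G\triangle G)$. If $\vt\le1/s$, the
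testing argument for Theorem~\ref{thm:levellow}, with part (iii) of
Lemma~\ref{lem:bridge} in place of (ii), gives a lower bound of order
$\underline r_n^{\,\vt}$. If $\vt>1/s$, then $s>1/\vt\ge b$, so
$\underline r_n=o(n^{-b/(2b+d)})$. In both cases it remains to prove a lower bound
of order $n^{-\vt b/(2b+d)}$. We do so by cutting small holes into one cluster, near
a set of dimension $d-\beta$.

\emph{Step 1: the densities.} Let $(q,\nu)=(2,2^{-1/(1-\beta)})$ if $\beta<1$ and
$(q,\nu)=(1,1/2)$ if $\beta=1$. Then $q\nu=\nu^\beta<1$. Put
$g=(1-q\nu)/(q+1)\le1/3$. Starting from $I_0=(-1/2,1/2)$, obtain $I_{j+1}$ by
replacing each interval of $I_j$ with $q$ open subintervals of length $\nu^{j+1}$
that leave $q+1$ gaps of length $g\nu^j$. Let
\[
H_j=\{x\in\X:x_1\in I_j,\ x_2<\nu^j-1/2\},\qquad w_j=\tfrac g8\,\nu^{jb/\alpha}.
\]
The set $H_j$ consists of $q^j=\nu^{j(\beta-1)}$ boxes, and
$\mu(H_j)\lesssim\nu^{j\beta}$. Since $w_j\le g\nu^j/8$, we have
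$(\X\setminus H_j)^{+w_j}\subset\X\setminus H_{j+1}$.

Let $m$ be the least integer for which $h=\nu^m$ satisfies $nh^{2b+d}\le1/100$. The
set $H_m$ contains $J\asymp h^{\beta-d}$ disjoint open cubes of side $h$. Let
$O_1,\dots,O_J$ be the concentric open cubes of side $h/2$. For $\xi\in\{0,1\}^J$
put $K_j=\X\setminus H_j$ if $j<m$, and $K_m=\X\setminus\bigcup_{\xi_i=1}O_i$.
Define
\[
\Phi=\max_{0\le j\le m}\bigl(w_j-\dist(\cdot,K_j)\bigr)_+,\qquad
\chi(x)=\bigl(|x_2-\tfrac34|-\tfrac18\bigr)_+,\qquad v=\min\{\Phi,\chi\}.
\]
Let $u_\xi=v^\alpha$, and let $\Prob_\xi$ have density $f_{u_\xi}$. Condition (H)
holds because $v$ is $1$-Lipschitz.

\emph{Step 2: membership in $\mathcal Q$.} Fix $0<z\le w_0$, note that
$w_0\le1/16$, and let $j$ be the largest index $j\le m$ with $w_j\ge z$. Since
$K_i^{+w_i}\subset K_{i+1}$,
\[
\{v\ge z\}=\{x_2\ge\tfrac78+z\}\cup A,\qquad
A=\{x_2\le\tfrac58-z\}\cap K_j^{+(w_j-z)}.
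\]
Thus $A$ is a slab with some open boxes removed. These \emph{holes} lie in
$H_j\subset\{x_2<1/2\}$ and have mutual distances at least $g\nu^j$. They are
shrunken components of $H_j$ if $j<m$, and shrunken cubes $O_i$ if $j=m$. In the
first case $A$ is a comb, whose teeth are joined through $\{1/2\le x_2\le9/16\}$. In
the second case $A$ is connected because $d\ge2$. So (C) holds with the split at
$u=0$. The two components are at distance at least $1/4$, which gives (S) for every
$\kappa$.

The upper component is a slab, so we check (T) and (B) for $A$. Let
$\delta\le c\nu^j$ with $c=g/64$, and let $x\in A$. At most one hole, or else the
top face of the slab, is within $2\delta$ of $x$. Moving $x$ away from it by
$\delta$, along a coordinate that separates the two, gives a ball
$B(y,\delta)\subset A$. Now let $c\nu^{i+1}<\delta\le c\nu^i$ with $0\le i<j$. Then
$x$ is within $\nu^i\lesssim\delta$ of the subset $K_i\cap\{x_2\le5/8-z\}$ of $A$,
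to which the same argument applies. So $A$ is $1$-thick, and (T) holds.

For $\delta\le\nu^j$, the $\delta$-neighborhood of the boundaries of the holes has
measure $\lesssim\nu^{j(\beta-1)}\delta\le\delta^\beta$. For
$\nu^{i+1}<\delta\le\nu^i$ with $0\le i<j$, it lies in $H_i^{+\delta}$, whose
measure is $\lesssim\nu^{i\beta}\lesssim\delta^\beta$. The top face contributes
$O(\delta)$. As $\alpha_0\le\beta\le1$, (B) follows.

For (F) we need $\mu(\{0<v<z\})\lesssim z^{\alpha\vt}$ for $z\le w_0$. We have
$\mu(\{0<\chi<z\})\lesssim z\le z^{\alpha\vt}$, so it suffices to consider $\Phi$.
Note that $w_j^{\alpha\vt}\asymp\nu^{j\beta}$. If $j<m$, then
$\{\Phi<z\}\subset H_j$, which has measure
$\lesssim w_{j+1}^{\alpha\vt}\le z^{\alpha\vt}$. If $j=m$, then $\{0<\Phi<z\}$
consists of at most $J$ cubical shells of thickness $z$. Since $z\le w_m\le h$, its
measure is
\[
\lesssim h^\beta z/h\le h^\beta(z/w_m)^{\alpha\vt}\lesssim z^{\alpha\vt}.
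\]
Hence $\Prob_\xi\in\mathcal Q$.

\emph{Step 3: reduction to testing.} Changing $\xi_i$ from $1$ to $0$ adds to
$u_\xi$ a function that vanishes outside $O_i$ and takes values in $[0,h^b]$. By
\eqref{eq:chi}, the two $n$-fold products have $\chi^2$-divergence at most
$e^{1/100}-1$, and hence total variation distance at most $1/10$.

Let $O_i'$ be the cube of side $h/4$ concentric with $O_i$. It lies in
$G(\Prob_\xi)=\{v>0\}$ if $\xi_i=0$. It is disjoint from this set if $\xi_i=1$,
because $w_m\le h/8$. Put $\tilde\xi_i=1$ if $\tilde G$ covers less than half of
$O_i'$, and $\tilde\xi_i=0$ otherwise. With $T=\#\{i:\tilde\xi_i\ne\xi_i\}$ we get
\[
\mu(\tilde G\triangle G)\ge\tfrac12(h/4)^d\,T.
\]
Now let $\xi$ be uniform on $\{0,1\}^J$, as in Assouad's lemma. By the bound on the
total variation, each $\tilde\xi_i$ is wrong with probability at least $9/20$. So
$\E T\ge9J/20$, and since $T\le J$, the event $T\ge J/10$ has probability at least
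$7/18>1/3$. The same then holds under some fixed $\xi$. On this event the error is
$\gtrsim Jh^d\asymp h^\beta\asymp n^{-\vt b/(2b+d)}$.
\end{proof}

\section{Conclusion}\label{sec:end}

Under the conditions of \citet{HCY19} on a cube, the minimax rates for the optimal
level and for the true clusters are \eqref{eq:rn} and \eqref{eq:Rn} in every
dimension $d\ge3$, and one algorithm attains both. The logarithm in the earlier
rates is necessary for some exponents and can be removed for all the others.

One case is left open. For $d=2$ in regime II, our bounds for the level differ by
the factor $(\log n)^{\alpha/(\alpha+1)}$. If moreover $\alpha\vt<\alpha_0$, the
bounds for the clusters differ by its $\vt$-th power. A better choice of random path
seems unlikely to close this gap by itself, since in the planar Gaussian model a
long path of constant signal strength is detectable against a flat background
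\citep{CZ18}.

\end{document}
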